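# Blind Identification without Quasi-Stationarity: A Sharp Threshold for Generic Mixtures of Conditionally Gaussian Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Blind identification of quasi-stationary sources relies on frames over which the source powers stay constant. This paper determines what is lost when there are no such frames. We consider conditionally Gaussian sources whose powers are redrawn at every sample from an unknown joint distribution, and almost every mixing matrix with a large number $N$ of sensors. We prove a sharp threshold at $K_*=N^2/\sqrt2$ sources for complex mixtures, and at $K_*=N^2/\sqrt{12}$ for real ones. With $N<K\le K_*-100N$ sources, second- and fourth-order moments identify the mixing matrix for an open dense set of power distributions. With $K\ge K_*+cN^{3/2}$ sources, where $c$ is an absolute constant, there is a dense set of power distributions for which even the entire distribution of the data fails to identify it. Frames of length two are known to allow about $N^2$ complex or $N^2/2$ real sources. In this model, quasi-stationarity therefore raises the number of identifiable sources by an asymptotic factor of exactly $\sqrt2$ or $\sqrt3$.**

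## I. Introduction

We study blind identification of an instantaneous mixture of $K$ sources with time-varying powers, observed by $N$ sensors. The standard assumption is quasi-stationarity: the powers are constant within known frames, so that local covariances can be estimated. Lee, Ma, Chiou, Chan and Chi [1] single out this assumption as the key to the subject. Their method extracts the mixing matrix, column by column, from the span of the local covariances, which is called the Khatri-Rao (KR) subspace. It extends to underdetermined mixtures [2]. Parallel factor analysis [3] and joint diagonalization [4] start from the same local covariances. An attraction of all these methods is that the powers of different sources may depend on one another.

Two lines of work dispense with frames. The first assumes fully independent sources, and then handles underdetermined mixtures [5], [6]. This excludes dependent powers. The second allows dependent powers, or more general dependence, but takes the mixing matrix to be square and invertible [7]–[9]. Related algebraic work recovers the span of at most $N-1$ quadratic forms from their sum of squares, on an open set of instances [10]. To our knowledge, it was not known whether a heavily underdetermined mixture can be identified without frames, independence or sparsity.

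This paper answers that question for conditionally Gaussian sources, generic mixing matrices and large $N$. Without frames, the fourth-order moments supply just one element of the space spanned by *products* of two members of the KR subspace. We show that these products fill their ambient space once $K$ slightly exceeds a threshold $K_*$. Slightly below $K_*$, a generic element leaves only finitely many candidates for the mixing matrix, and the average covariance generically selects the true one (Theorem 1). Above the threshold, an arbitrarily small change of the power distribution makes a continuum of mixing matrices produce exactly the same data distribution (Theorem 2).

Two proof ideas come from elsewhere. The splitting argument in Lemma 2 is modeled on the proof by He, Li, Sun and Zhang that Shearer's bound is tight for quantum systems [11]. The stabilization argument in Lemma 3 adapts one used by Nenashev [12], and by Taveira Blomenhofer and Casarotti [13], for sums of generic subspaces. Dimensions of products of generic forms were studied in [14]. The constant $1/\sqrt2$ also appears in [15], as a bound on the reach of an algorithm that is given the subspace. Here it limits every method that must learn the subspace from data.

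## II. Problem Statement

Let $\mathbb F$ be $\mathbb C$ or $\mathbb R$. The received signal is

$$\mathbf x(t)=\mathbf A\mathbf s(t)+\mathbf v(t),\qquad \mathbf A=[\mathbf a_1,\dots,\mathbf a_K]\in\mathbb F^{N\times K}. \tag{1}$$

Complex Gaussian variables are always taken to be circular. We assume the following.

- (A1) Given the power vectors $\mathbf d(t)\in[0,\infty)^K$, the $s_k(t)$ are independent zero-mean Gaussian variables with variances $d_k(t)$.
- (A2) The noise is i.i.d. zero-mean Gaussian with covariance $\sigma^2\mathbf I$, where $\sigma^2\ge0$ is unknown. It is independent of the sources and their powers.
- (A3) The vector $\mathbf d(t)$ is constant on frames of length $L$. It is drawn independently for each frame from an unknown distribution $\mu$ with finite second moments.

The coordinates of $\mathbf d$ may be dependent in any way. Let $\bar{\mathbf d}$ and $\mathbf C$ be the mean and covariance of $\mu$. Our subject is the case $L=1$, in which no local stationarity remains.

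We call $\mathbf A$ *identifiable* at $(\mu,\sigma^2)$ if every model $(\mathbf A',\mu',\sigma'^2)$ with at most $K$ sources and the same data distribution has $\mathbf A'=\mathbf A$, up to column permutation and scaling. Openness and density of sets of power distributions refer to the quadratic Wasserstein distance.

Define $q_k(\mathbf u)=|\mathbf a_k^H\mathbf u|^2$ and $\mathbf q=[q_1,\dots,q_K]^T$. Given $\mathbf d$, the variable $\mathbf u^H\mathbf x$ is Gaussian with variance $\mathbf d^T\mathbf q(\mathbf u)+\sigma^2\|\mathbf u\|^2$. Hence

$$\mathrm E|\mathbf u^H\mathbf x|^2=\bar{\mathbf d}^T\mathbf q+\sigma^2\|\mathbf u\|^2, \tag{2}$$

$$F(\mathbf u)\triangleq\kappa^{-1}\mathrm E|\mathbf u^H\mathbf x|^4-\big(\mathrm E|\mathbf u^H\mathbf x|^2\big)^2=\mathbf q^T\mathbf C\mathbf q. \tag{3}$$

Table I gives $\kappa$ and the two source counts used throughout.

TABLE I: Constants for the two cases.

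| | $\kappa$ | $K_*$ | $K_{\rm KR}$ |
|---|---|---|---|
| complex | $2$ | $N^2/\sqrt2$ | $(N-1)^2$ |
| real | $3$ | $N^2/\sqrt{12}$ | $N(N-1)/2$ |

## III. Products of the Khatri-Rao Subspace

We first describe the KR subspace in polynomial terms and recall what frames provide. We then show when its products span all quartics.

### A. The KR Subspace as a Space of Polynomials

All vector spaces in Sections III and IV are over $\mathbb C$. In the complex case, let $U$ and $W$ be the spaces of linear forms in $\mathbf u$ and in $\mathbf u^*$, treated as independent variables. In the real case, let $U=W$ be the space of linear forms in $\mathbf u$. For spaces $X,Y$ of polynomials, $XY$ denotes the span of all products. Put $\mathcal P_j=U^jW^j$. Then $\dim\mathcal P_2$ equals $\binom{N+1}2^2$ in the complex case and $\binom{N+3}4$ in the real case. In both cases,

$$\dim\mathcal P_2\ge K_*^2/2. \tag{4}$$

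An *atom* is a product $q=ab$ with $a\in U$ and $b\in W$, where $b=a$ is required in the real case. Each $q_k=a_kb_k$ is an atom, and the KR subspace is

$$S=\operatorname{span}\{q_1,\dots,q_K\}\subset\mathcal P_1 .$$

A property holds *generically* if it holds on a nonempty Zariski-open set of the complex parameters. Physical mixing matrices form a real form of this parameter space. A generic property therefore holds for almost every $\mathbf A$.

**Lemma 1.** *(a) If $K\le K_{\rm KR}$, generic atoms $q_1,\dots,q_K$ are linearly independent, and every atom in $S$ is a multiple of one of them.*

*(b) Let $\iota=\|\mathbf u\|^2$, $N\ge2$ and $K+N\le K_{\rm KR}$. For almost every $\mathbf A$, we have $\iota\notin S$, and every atom in $S+\mathbb C\iota$ is a multiple of some $q_k$.*

*Proof:* The generalized trisecant lemma [16, Prop. 2.6] concerns an irreducible nondegenerate projective variety of codimension at least $K$. It states that the span of $K$ general points of the variety meets it only in those points. The variety of atoms has codimension $K_{\rm KR}$, which gives (a).

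For (b), append $N$ further columns, forming an invertible matrix $\mathbf B$, and apply (a) to all $K+N$ atoms. The form $\mathbf u^H\mathbf B\mathbf B^H\mathbf u$ is the sum of the appended atoms. It lies outside $S$, and its span with $S$ contains no appended atom. Changing variables proves the claim for $\mathbf B^{-1}\mathbf A$. By Fubini's theorem, some fixed $\mathbf B$ works for almost every $\mathbf A$. ■

Part (a) gives the known result for $L\ge2$. For two samples $\mathbf x,\tilde{\mathbf x}$ of one frame,

$$\operatorname{Cov}\big(|\mathbf u^H\mathbf x|^2,|\tilde{\mathbf u}^H\tilde{\mathbf x}|^2\big)=\mathbf q(\mathbf u)^T\mathbf C\,\mathbf q(\tilde{\mathbf u}). \tag{5}$$

If $\mathbf C$ is nonsingular, these polynomials in $\mathbf u$ span $S$ as $\tilde{\mathbf u}$ varies. So almost every $\mathbf A$ is identifiable for $K\le K_{\rm KR}$.

This count is asymptotically optimal. If $K\ge\dim\mathcal P_1$, then generically $S=\mathcal P_1$. Every nearby mixing matrix then satisfies $\mathbf d^T\mathbf q=(\boldsymbol\Theta\mathbf d)^T\mathbf q'$ for some real $\boldsymbol\Theta$ near $\mathbf I$. Identifiability thus fails, for every $L$, whenever $\mu$ has compact support in $(0,\infty)^K$.

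When $L=1$, the fourth-order moments give only the diagonal $\tilde{\mathbf u}=\mathbf u$ of (5). This is the single element $F$ of $S^2$.

### B. When the Products Span All Quartics

Since $\dim S^2\le K(K+1)/2$, the equality $S^2=\mathcal P_2$ requires $K\ge K_*-1$. The next lemma shows that this count is asymptotically exact.

**Lemma 2.** *There is an absolute constant $c$ such that, for all large $N$ and generic atoms,*

*(a) $S\mathcal P_1=\mathcal P_2$ if $K\ge0.9K_*$;*

*(b) $S^2=\mathcal P_2$ if $K\ge K_*+cN^{3/2}$.*

*Proof:* Spanning is an open condition, so one example with at most $K$ atoms suffices. We will also use the fact that finitely many nonempty Zariski-open conditions on an affine space hold simultaneously, even when they are verified on different examples.

*Construction.* Choose a multiple $n$ of $6$ with $n=\sqrt N+O(1)$, and let $m=\lceil N/n\rceil$. We may replace $N$ by $mn$. Indeed, setting the extra variables to zero preserves spanning, and $(mn)^2=N^2+O(N^{3/2})$.

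Write $U=\mathbb C^m\otimes\mathbb C^n$, with *blocks* $U_i=\mathbf e_i\otimes\mathbb C^n$. Let $U_*=H\otimes\mathbb C^n$, where $H$ is spanned by the vectors $(i^s)_{i=1}^m$ for $s=0,1,2$. Vandermonde matrices are invertible, so

$$U=U_*+\sum_{i\notin I}U_i\quad\text{whenever }|I|\le3. \tag{6}$$

Define $W_i$ and $W_*$ in the same way. In the real case they coincide with $U_i$ and $U_*$.

Call two distinct blocks $X,Y$ *partners* if $XY\subset\mathcal P_1$. Take $\alpha=1/2$ for (a) and $\alpha=1/\sqrt\kappa$ for (b). For each unordered pair of partners, let $S_{XY}$ be spanned by $\lceil\alpha n^2\rceil+n$ generic products $xy$, with $x\in X$ and $y\in Y$. Set

$$S_0=U_*W+UW_*+\sum S_{XY}.$$

This space lies in the span of at most $\alpha\sqrt\kappa\,K_*+O(N^{3/2})$ atoms. In the complex case, all its generators are already atoms. In the real case, add $O(Nn)$ squares whose span contains $U_*U$ and every $U_i^2$, and replace each $xy$ by $(x+y)^2$. Since $\sqrt3/2<0.9$, it suffices to prove the two equalities for $S_0$.

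*Three blocks.* If $Y$ and $Y'$ are distinct partners of $X$, then generically

$$S_{XY}Y'+S_{XY'}Y=XYY'. \tag{7}$$

For an example, split $X$ into halves $X'\oplus X''$, and take $S_{XY}=X'Y$ and $S_{XY'}=X''Y'$.

*Four blocks.* Let $\alpha=1/\sqrt\kappa$, and let $X_0,\dots,X_3$ be distinct blocks whose product lies in $\mathcal P_2$. Exactly $\kappa$ of them are partners of $X_0$, say $X_1,\dots,X_\kappa$. For $1\le s\le\kappa$, let $P_s=S_{X_0X_s}$, and let $Q_s$ be the space attached to the other two blocks. We claim that generically

$$\sum_{s=1}^{\kappa}P_sQ_s=X_0X_1X_2X_3. \tag{8}$$

Read $s$ cyclically in $\{1,\dots,\kappa\}$, and put $\gamma=\kappa\alpha-1\in(0,1)$. Split $X_0$ into $\kappa$ equal parts $X_0^{(s)}$, and specialize to

$$P_s=X_0^{(s)}X_s+P'_s .$$

Here $P'_{s+1}\subset X_0^{(s)}X_{s+1}$ is spanned by $(n/\kappa)\lceil\gamma n\rceil$ generic products. Each $P_s$ then uses at most $\alpha n^2+n$ products. Equation (8) follows from the $\kappa$ open conditions

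$$X_0^{(s)}X_sQ_s+P'_{s+1}Q_{s+1}=X_0^{(s)}X_1X_2X_3, \tag{9}$$

which we may verify one at a time.

Fix $s$, and let $X_t$ be the block other than $X_0,X_s,X_{s+1}$. Choose subspaces $Y\subset X_{s+1}$ and $Y'\subset X_t$ of dimensions $\lceil\gamma n\rceil$ and $\lceil\alpha n\rceil$. Take $P'_{s+1}=X_0^{(s)}Y$ and $Q_{s+1}=X_sY'$. Let $Q_s$ be a complement of $YY'$ in $X_{s+1}X_t$, spanned by products of basis vectors. This choice is allowed because

$$\dim Q_s\le(1-\alpha\gamma)n^2=\alpha n^2 .$$

The left side of (9) is now $X_0^{(s)}X_s(Q_s+YY')$, which proves (9) and hence (8).

*Assembly.* Let $\mathcal I_r\subset\mathcal P_2$ be spanned by the products of four linear forms that have at least $r$ factors in $U_*\cup W_*$. Using (6), we can expand the factors of any product one after another, each time avoiding the blocks already used.

Modulo $\mathcal I_1$, the space $\mathcal P_2$ is therefore spanned by products from four distinct blocks. These lie in $S_0\mathcal P_1$ by (7). In case (b), they lie in $S_0^2$ by (8).

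Similarly, modulo $\mathcal I_2$, the space $\mathcal I_1$ is spanned by spaces $vXYY'$, with $v\in U_*\cup W_*$ and $X,Y,Y'$ as in (7). These lie in $S_0^2$, since $vY$ and $vY'$ lie in $S_0$.

Finally, every generator of $\mathcal I_2$ is a product of two members of $U_*W+UW_*$. Thus $\mathcal I_2\subset S_0^2$, and both equalities follow. ■

## IV. Identifiability Below the Threshold

**Theorem 1. (Identifiability without frames)** *Assume (A1)–(A3) with $L=1$. Let $N$ be sufficiently large and $16\le K\le K_*-100N$. There is a proper real algebraic set of triples $(\mathbf A,\bar{\mathbf d},\mathbf C)$ outside which the moments (2) and (3) identify $\mathbf A$. This holds for every $\sigma^2$ and every $\mu$ with mean $\bar{\mathbf d}$ and covariance $\mathbf C$. In particular, almost every $\mathbf A$ is identifiable for an open dense set of power distributions.*

The main task is to show that the atoms cannot move while $F$ stays fixed. The tangent space to the set of atoms at $q_k\ne0$ is $T_k=Ub_k+a_kW$, which has dimension at most $2N$. Put $r_k=\sum_lC_{kl}q_l$. Differentiating (3) gives

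$$\dot F=\mathbf q^T\dot{\mathbf C}\mathbf q+2\sum_k\dot q_kr_k,\qquad \dot q_k\in T_k. \tag{10}$$

**Lemma 3. (Rigidity)** *Let $N$ and $K$ be as in Theorem 1. For generic atoms and generic symmetric $\mathbf C$,*

$$z_k\in T_k,\quad\sum_kz_kr_k\in S^2\quad\Longrightarrow\quad z_k\in\mathbb Cq_k\ \text{ for all }k. \tag{11}$$

*Proof:* We first treat a small group of atoms in the presence of many others.

*Step 1: Setup.* Let $g\in\{4,5\}$. Fix *test atoms* $q_1,\dots,q_g$ for which both $a_1,\dots,a_g$ and $b_1,\dots,b_g$ are linearly independent. Such tuples form one dense orbit of the group $G$ of changes of variables. This group is $\mathrm{GL}(U)\times\mathrm{GL}(W)$ in the complex case and $\mathrm{GL}(U)$ in the real case. For the test atoms, set

$$r_k=\sum_{l=1}^g\frac{q_l}{k+l}.$$

The coefficient matrix is a symmetric Cauchy matrix, so all its minors are nonzero.

A *cell* is a list of five further atoms. Associate with it the space $\sum_{k,l\in\text{cell}}T_kq_l$, of dimension at most $50N$. For a list $J$ of cells, let $S_J$ be the span of their atoms and the test atoms. Let $\Lambda(J)$ be the sum of $S_J^2$ and the spaces associated with the cells. Define

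$$Z(J)=\Big\{z\in\bigoplus_{k=1}^gT_k/\mathbb Cq_k\ :\ \sum_{k=1}^gz_kr_k\in\Lambda(J)\Big\}.$$

Let $e_j$ be the dimension of $Z(J)$ for $j$ generic cells. Adding a cell can only enlarge $Z(J)$. So $e_j$ is nondecreasing, and it is at most $10N$. We claim that

$$e_{j_0}=0,\qquad j_0=\lfloor(K_*-100N)/5\rfloor. \tag{12}$$

Suppose otherwise. Then $e_j=e_{j+1}>0$ for some $j$ with $j_0\le j\le j_0+10N$.

*Step 2: The space $Z(J)$ does not depend on $J$.* Deleting any one of $j+1$ generic cells leaves $Z$ unchanged, by inclusion and equality of dimensions. Given $2j$ generic cells, we can pass from the first $j$ to the last $j$ by exchanging one cell at a time. Hence $Z(J)$ equals one fixed nonzero space $Z$ for generic lists $J$ of $j$ cells.

If $\tau\in G$ fixes every test atom, then $Z(\tau J)=\tau Z(J)$. Thus $Z$ is invariant under all such $\tau$.

*Step 3: The space $Z$ contains a monomial direction.* Take $0\ne z\in Z$, and write $z_i=y_ib_i+a_iw_i$ with $y_i\in U$ and $w_i\in W$. In the real case, take $w_i=0$.

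Suppose that some $y_k$ lies outside $\operatorname{span}\{a_1,\dots,a_g\}$. Choose a functional $\varphi$ that vanishes on this span and has $\varphi(y_k)=1$. For an index $l\ne k$, let $\tau$ act on $U$ by $y\mapsto y+\varphi(y)a_l$. Then $\tau z-z=(\varphi(y_i)a_lb_i)_i$ is a nonzero member of $Z$. The same argument applies to the $w_k$. In every case, $Z$ contains a nonzero element whose entries are combinations of the monomials $a_lb_k$ with $k\ne l$ and $k,l\le g$.

Next consider the maps $a_i\mapsto\lambda_ia_i$, $b_i\mapsto\lambda_i^{-1}b_i$, where $\lambda_i=\pm1$ in the real case. They fix the test atoms, and they act on distinct monomials $a_lb_k$ through distinct characters $\lambda_l/\lambda_k$. The monomial $a_lb_k$ occurs only in $T_k$ and $T_l$. Projecting onto one character, we find in $Z$ an element with

$$z_k=\xi\,a_lb_k,\qquad z_l=\eta\,a_lb_k,\qquad(\xi,\eta)\ne(0,0),$$

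and all other entries zero. Therefore

$$a_lb_k\sum_{i=1}^g\Big(\frac{\xi}{k+i}+\frac{\eta}{l+i}\Big)q_i\in\Lambda(J). \tag{13}$$

Since $g\ge4$ and the $2\times2$ Cauchy minors are nonzero, some index $m\notin\{k,l\}$ has a nonzero coefficient in (13).

By the action of $G$, relation (13) holds with the same coefficients for generic test atoms and cells. Rescaling the test atoms independently leaves $\Lambda(J)$ unchanged, so we can separate the terms of (13). Thus, generically,

$$a_lb_kq_m\in\Lambda(J). \tag{14}$$

*Step 4: A contradiction.* Take $j+5$ generic cells, with $K'=5(j+5)$ atoms in all. Let $S'$ be the span of these atoms. Let $\Lambda$ be the sum of $S'^2$ and all the cell spaces.

Any three distinct atoms can be placed in the positions $l,k,m$ of a test tuple drawn from these $K'$ atoms. At least $j$ cells are disjoint from that tuple, and they can serve as $J$. So (14) gives $a_lb_kq_m\in\Lambda$ for *all* distinct $l,k,m\le K'$.

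Since $K'>2N$, the products $a_lb_k$ available for a fixed $m$ span $\mathcal P_1$. Hence $S'\mathcal P_1\subset\Lambda$. For large $N$ we have $K'\ge0.9K_*$, so Lemma 2(a) gives $\Lambda=\mathcal P_2$. However, $K'\le K_*-50N+25$, and therefore

$$\dim\Lambda\le\frac{K'(K'+1)}2+10NK'\le\frac{(K'+11N)^2}2<\frac{K_*^2}2 .$$

This contradicts (4) and proves (12).

*Step 5: All groups together.* Partition $K$ generic atoms into $\lceil K/5\rceil$ groups of size four or five. Let $\mathbf C$ be block diagonal, with the Cauchy matrix on each group. Suppose that $\sum_kz_kr_k\in S^2$.

Use any one group as the test tuple, and pad the other groups to cells with generic atoms. There are at most $j_0$ cells, and the terms $z_kr_k$ from those groups lie in the cell spaces. By (12), we have $z_k\in\mathbb Cq_k$ on the test group. As that group was arbitrary, (11) holds for this $\mathbf C$.

On the open set where the atoms are nonzero and $\dim S^2$ is maximal, (11) is an open rank condition. It therefore holds generically. ■

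We now pass from rigidity to global uniqueness.

*Proof of Theorem 1:* Let $\Phi$ send the complex parameters $((a_k,b_k)_k,\mathbf C)$ to $\mathbf q^T\mathbf C\mathbf q$. Let $\Omega$ be a dense open set of parameters on which the atoms are nonzero and (11) holds. Let $\delta$ be the generic fiber dimension of $\Phi$.

For generic $F$ in the image, every irreducible component of $\Phi^{-1}(F)$ has dimension $\delta$. The set $\Phi^{-1}(F)\setminus\Omega$ is empty or has smaller dimension, by the fiber dimension theorem applied to the complement of $\Omega$. So $\Omega$ meets each component in a dense open subset.

By (10) and (11), each line $\mathbb Cq_k$ has zero derivative along the smooth part of this subset. It is therefore constant there. By continuity, $q_k$ stays in that line on the whole component. Consequently, a finite set of lines contains every atom of every $K$-atom representation of $F$. Representations with fewer atoms are included by padding with zeros.

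Thus, for almost every physical pair $(\mathbf A,\mathbf C)$, the KR subspace $S'$ of any competing model belongs to a finite family. This family does not depend on $\bar{\mathbf d}$. By (2), the competing model also satisfies

$$\bar{\mathbf d}^T\mathbf q\in S'+\mathbb C\iota .$$

For $\bar{\mathbf d}$ outside a finite union of proper subspaces, this forces $S\subset S'+\mathbb C\iota$. Lemma 1 gives $\dim(S+\mathbb C\iota)=K+1$. Hence $S'+\mathbb C\iota=S+\mathbb C\iota$ and $\dim S'=K$. By Lemma 1(b), the $K$ independent atoms of the competing model are multiples of the $q_k$. This identifies $\mathbf A$.

The triples $(\mathbf A,\bar{\mathbf d},\mathbf C)$ for which equations (2) and (3) admit an inequivalent solution form a semialgebraic set. We have shown that this set has measure zero, so it lies in a proper algebraic set.

For almost every $\mathbf A$, the slice of that algebraic set in $(\bar{\mathbf d},\mathbf C)$ is again proper. The distributions $\mu$ that avoid the slice form an open set, because $(\bar{\mathbf d},\mathbf C)$ depends continuously on $\mu$. They also form a dense set. Indeed, by adding an arbitrarily small independent positive random vector to $\mathbf d$, we can move $(\bar{\mathbf d},\mathbf C)$ over a set with nonempty interior. ■

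## V. Non-Identifiability Above the Threshold

When $S^2=\mathcal P_2$, the quartic $F$ places no local constraint on $\mathbf A$. Higher moments, or the tails of the distribution, might still do so. We rule this out by matching the whole distribution.

**Theorem 2. (Non-identifiability without frames)** *Assume (A1)–(A3) with $L=1$. Let $N$ be sufficiently large and $K\ge K_*+cN^{3/2}$, with $c$ as in Lemma 2. For almost every $\mathbf A$, there is a dense set of power distributions $\mu$ with the following property. For every $\mathbf A'$ sufficiently close to $\mathbf A$ that satisfies*

$$\mathbf A'\operatorname{Diag}(\bar{\mathbf d})\mathbf A'^H=\mathbf A\operatorname{Diag}(\bar{\mathbf d})\mathbf A^H, \tag{15}$$

*there is a $\mu'$ such that $(\mathbf A',\mu',\sigma^2)$ and $(\mathbf A,\mu,\sigma^2)$ generate the same data distribution, for every $\sigma^2$. Both $\mu$ and $\mu'$ have smooth densities with compact support in $(0,\infty)^K$.*

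With $\bar{\mathbf D}=\operatorname{Diag}(\bar{\mathbf d})$, condition (15) holds for $\mathbf A'=\mathbf A\bar{\mathbf D}^{1/2}\mathbf Q\bar{\mathbf D}^{-1/2}$ and every unitary $\mathbf Q\in\mathbb F^{K\times K}$. A generic $\mathbf Q$ near $\mathbf I$ changes the direction of every column. Locally, then, the ambiguity is as large as it is for stationary Gaussian sources.

Below, $\mathbf q'$ denotes the atoms of $\mathbf A'$, and all limits are taken as $\mathbf A'\to\mathbf A$.

**Lemma 4.** *Suppose that $S^2=\mathcal P_2$ at $\mathbf A$, and fix $j\ge2$. For $\mathbf A'$ near $\mathbf A$, every real-valued $h\in\mathcal P_j$ equals $\pi(\mathbf q')$ for a real homogeneous polynomial $\pi$ of degree $j$. The coefficients of $\pi$ are $O(\|h\|)$, uniformly in $\mathbf A'$. In particular, every real homogeneous $p$ of degree $j$ has a counterpart $p'$ of the same degree with $p'(\mathbf q')=p(\mathbf q)$ and $p'\to p$.*

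*Proof:* From $S^2=\mathcal P_2$ we get $S\mathcal P_{j-1}=\mathcal P_j$, and then $S^j=\mathcal P_j$ by induction. The $q_k$ are real-valued, so the real linear map $\pi\mapsto\pi(\mathbf q)$ is onto the real-valued members of $\mathcal P_j$. Near $\mathbf A$ it remains onto, with a uniformly bounded right inverse. For the last claim, apply this inverse to $h=p(\mathbf q)-p(\mathbf q')$ and put $p'=p+\pi$. ■

*Proof of Theorem 2:* By Lemma 2(b), we may assume that $S^2=\mathcal P_2$. For fixed $\sigma^2$, the characteristic function of $\mathbf x$ is determined by the function $\mathbf u\mapsto\mathrm E\,e^{-\mathbf d^T\mathbf q(\mathbf u)}$. The samples are i.i.d., so it suffices to match this function.

*Step 1: Ellipsoidal bumps.* For compactly supported $f$ on $\mathbb R^K$, write $\hat f(\mathbf s)=\int e^{-\mathbf s^T\mathbf y}f(\mathbf y)\,d\mathbf y$. If $f$ is smooth and $p$ is a polynomial, the transform of $p(\partial)f$ is $p\hat f$. A *bump* is a function

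$$\phi(\mathbf y)=(\det\boldsymbol\Sigma)^{-1/2}\rho(\mathbf y^T\boldsymbol\Sigma^{-1}\mathbf y),$$

where $\boldsymbol\Sigma\succ\mathbf 0$, and $\rho$ is smooth and vanishes on $[1,\infty)$.

By rotational symmetry, $\hat\phi(\mathbf s)$ depends only on $\rho$ and $\mathbf s^T\boldsymbol\Sigma\mathbf s$. Lemma 4 gives $\boldsymbol\Sigma'\to\boldsymbol\Sigma$ with $\mathbf q'^T\boldsymbol\Sigma'\mathbf q'=\mathbf q^T\boldsymbol\Sigma\mathbf q$. The bump $\phi'$ defined by $\rho$ and $\boldsymbol\Sigma'$ therefore satisfies

$$\hat\phi'(\mathbf q')=\hat\phi(\mathbf q). \tag{16}$$

Moreover, $\phi'\to\phi$ uniformly, together with all derivatives.

We also need the fact that a polynomial times a bump is a finite sum of derivatives of bumps with the same $\boldsymbol\Sigma$. To see this, let $\tilde\rho(t)=-\frac12\int_t^\infty\rho$. Then

$$\mathbf y\,\rho(\mathbf y^T\boldsymbol\Sigma^{-1}\mathbf y)=\boldsymbol\Sigma\,\nabla\big[\tilde\rho(\mathbf y^T\boldsymbol\Sigma^{-1}\mathbf y)\big].$$

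The fact follows by induction on the degree, using the product rule.

*Step 2: A dense set of distributions.* Consider distributions with positive weights on finitely many points of $(0,\infty)^K$ that affinely span $\mathbb R^K$. These are dense, so it suffices to approximate one of them. Let $\bar{\mathbf d}$ be its mean.

Choose $\mathbf c$ to be a large multiple of $\bar{\mathbf d}$, and use the coordinate $\mathbf y=\mathbf d-\mathbf c$. All the support points $\mathbf y_\nu$ then lie in the box $\mathcal O=\prod_k(-c_k,c_k)$. Note that $\mathbf c+\mathcal O\subset(0,\infty)^K$.

The box is open, convex and symmetric. Each $\mathbf y_\nu$ therefore lies inside a thin ellipsoid, centered at the origin, whose closure is in $\mathcal O$. Take a bump that is positive inside this ellipsoid. Multiply it by $(R^2-\|\mathbf y-\mathbf y_\nu\|^2)^n$, where $R>\operatorname{diam}\mathcal O$, and normalize. The resulting density $f_\nu$ concentrates at $\mathbf y_\nu$ as $n\to\infty$.

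Choose $\theta_0<\theta<1$ so that the closed box $\mathcal O_0=\theta_0\overline{\mathcal O}$ contains all these closed ellipsoids in its interior. Let $\beta$ be the convolution of $K$ probability densities that are bumps. The $k$th is positive inside the ellipsoid with semi-axis $\theta c_k$ in direction $k$ and very short semi-axes in the other coordinate directions. Then $\beta$ is even, is supported in $\mathcal O$, and is strictly positive on $\mathcal O_0$.

Let $\mu$ be the distribution for which $\mathbf y$ has the density

$$f=w_0\beta+\sum_\nu w_\nu f_\nu,$$

with $n$ large and $w_0>0$ small. Since the $\mathbf y_\nu$ affinely span, a small adjustment of the original weights keeps them positive, gives total mass one, and makes the mean of $\mu$ exactly $\bar{\mathbf d}$. This $\mu$ is as close to the finite distribution as we wish. We now fix it.

By Step 1, there are finitely many bumps $\phi_i$, supported in the interior of $\mathcal O_0$, and real homogeneous polynomials $p_i$ such that

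$$f=w_0\beta+\sum_ip_i(\partial)\phi_i. \tag{17}$$

*Step 3: Matching the transform.* Applying (16) to each factor of $\beta$ gives a probability density $\beta'$ with $\hat\beta'(\mathbf q')=\hat\beta(\mathbf q)$. Also $\beta'\to\beta$ uniformly. If $\deg p_i\ne1$, replace $p_i(\partial)\phi_i$ by $p_i'(\partial)\phi_i'$, where $p_i'$ comes from Lemma 4 and constants are left unchanged. This matches the transforms of all these terms.

It remains to treat the set $I$ of indices with $\deg p_i=1$. For $i\in I$, put

$$m_i=\int\phi_i=\int\phi_i',\qquad h_i=p_i(\mathbf q)-p_i(\mathbf q')\in\mathcal P_1 .$$

Then $h_i\to0$. Bumps are even, so comparing the linear Taylor terms of the transforms in (17) gives

$$\sum_{i\in I}m_ip_i(\mathbf s)=(\mathbf c-\bar{\mathbf d})^T\mathbf s .$$

Condition (15) says that $\bar{\mathbf d}^T\mathbf q=\bar{\mathbf d}^T\mathbf q'$. Since $\mathbf c$ is a multiple of $\bar{\mathbf d}$, we obtain

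$$\mathbf c^T\mathbf q=\mathbf c^T\mathbf q',\qquad\sum_{i\in I}m_ih_i=0. \tag{18}$$

Fix a smooth product probability density $\chi(\mathbf y)=\prod_l\chi_l(y_l)$ supported in $\mathcal O_0$. We can write

$$\phi_i'=m_i\chi+\sum_{l=1}^K\partial_l\psi_{il}, \tag{19}$$

where the $\psi_{il}$ are smooth and supported in $\mathcal O_0$, with derivatives of each order bounded as $\mathbf A'\to\mathbf A$. Explicitly, put $g_0=\phi_i'$ and $g_l=\chi_1\cdots\chi_l\int\phi_i'\,dy_1\cdots dy_l$. Then take $\psi_{il}$ to be the integral of $g_{l-1}-g_l$ in the $l$th variable, from $-\infty$ to $y_l$.

The products $h_iq_l'$ lie in $\mathcal P_2$ and tend to zero. By Lemma 4, there are quadratic forms $\pi_{il}\to0$ with $\pi_{il}(\mathbf q')=h_iq_l'$. Equations (16) and (19) now give

$$p_i(\mathbf q)\hat\phi_i(\mathbf q)=p_i(\mathbf q')\hat\phi_i'(\mathbf q')+\sum_l\pi_{il}(\mathbf q')\hat\psi_{il}(\mathbf q')+m_ih_i\hat\chi(\mathbf q').$$

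By (18), the last terms sum to zero over $i\in I$. Hence the function

$$f'=w_0\beta'+\sum_{i\notin I}p_i'(\partial)\phi_i'+\sum_{i\in I}\Big[p_i(\partial)\phi_i'+\sum_l\pi_{il}(\partial)\psi_{il}\Big]$$

satisfies

$$e^{-\mathbf c^T\mathbf q'}\hat f'(\mathbf q')=e^{-\mathbf c^T\mathbf q}\hat f(\mathbf q)\quad\text{for all }\mathbf u. \tag{20}$$

*Step 4: Positivity.* For $\mathbf A'$ near $\mathbf A$, the function $f'-w_0\beta'$ is supported in $\mathcal O_0$. It converges uniformly to $\sum_\nu w_\nu f_\nu\ge0$. The term $w_0\beta'$ is nonnegative everywhere and stays bounded away from zero on $\mathcal O_0$. Thus $f'\ge0$ when $\mathbf A'$ is close enough to $\mathbf A$, and its support lies in $\mathcal O$.

Setting $\mathbf u=\mathbf 0$ in (20) shows that $f'$ has mass one. Let $\mu'$ be the distribution with density $f'(\mathbf d-\mathbf c)$. Then (20) is the required equality of transforms. ■

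## VI. Discussion and Conclusion

Theorem 1 uses only the identities (2) and (3). For deterministic power profiles, the same identities hold for time-averaged moments, with $\bar{\mathbf d}$ and $\mathbf C$ the temporal mean and covariance. The theorem therefore also covers such profiles, however fast they vary, provided that $(\mathbf A,\bar{\mathbf d},\mathbf C)$ avoids the exceptional set.

The results have limits. They concern identifiability, and they provide neither an efficient algorithm nor a sample size. The exceptional set in Theorem 1 may contain specially structured covariances. Theorem 2 concerns a dense set of power distributions, and it does not exclude identifiability at other distributions or under extra prior knowledge. It does show that, without such knowledge, identifiability above the threshold is destroyed by arbitrarily small changes of $\mu$. A window of width $O(N^{3/2})$ around $K_*$ remains undecided.

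In summary, for generic mixtures of conditionally Gaussian sources, quadratically many sources can be identified with no local stationarity and no independence between their powers. The largest number that is identifiable for an open dense set of power distributions is asymptotically $N^2/\sqrt2$ in the complex case and $N^2/\sqrt{12}$ in the real case. Frames of length two raise these numbers to $N^2$ and $N^2/2$, and longer frames add nothing to leading order.

## References

[1] K.-K. Lee, W.-K. Ma, Y.-L. Chiou, T.-H. Chan, and C.-Y. Chi, "Blind identification of mixtures of quasi-stationary sources using a Khatri-Rao subspace approach," in *Proc. Asilomar Conf. Signals, Systems, and Computers*, 2011.

[2] K.-K. Lee, W.-K. Ma, X. Fu, T.-H. Chan, and C.-Y. Chi, "A Khatri-Rao subspace approach to blind identification of mixtures of quasi-stationary sources," *Signal Process.*, vol. 93, pp. 3515–3527, 2013.

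[3] Y. Rong, S. A. Vorobyov, A. B. Gershman, and N. D. Sidiropoulos, "Blind spatial signature estimation via time-varying user power loading and parallel factor analysis," *IEEE Trans. Signal Process.*, vol. 53, no. 5, pp. 1697–1710, 2005.

[4] D.-T. Pham and J.-F. Cardoso, "Blind separation of instantaneous mixtures of nonstationary sources," *IEEE Trans. Signal Process.*, vol. 49, no. 9, pp. 1837–1848, 2001.

[5] L. De Lathauwer, J. Castaing, and J.-F. Cardoso, "Fourth-order cumulant-based blind identification of underdetermined mixtures," *IEEE Trans. Signal Process.*, vol. 55, no. 6, 2007.

[6] K. Wang and A. Seigal, "Identifiability of overcomplete independent component analysis," arXiv:2401.14709, 2024.

[7] M. Kawanabe and K.-R. Müller, "Estimating functions for blind separation when sources have variance dependencies," *J. Mach. Learn. Res.*, vol. 6, 2005.

[8] G. Mesters and P. Zwiernik, "Non-independent components analysis," arXiv:2206.13668, 2022.

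[9] Á. Ribot, A. Seigal, and P. Zwiernik, "Beyond independent component analysis: Identifiability and algorithms," arXiv:2510.07525, 2025.

[10] A. Taveira Blomenhofer, "Unique powers-of-forms decompositions from simple Gram spectrahedra," arXiv:2305.06860, 2023.

[11] K. He, Q. Li, X. Sun, and J. Zhang, "Quantum Lovász local lemma: Shearer's bound is tight," in *Proc. ACM Symp. Theory of Computing*, 2019.

[12] G. Nenashev, "A note on Fröberg's conjecture for forms of equal degrees," *C. R. Math. Acad. Sci. Paris*, vol. 355, 2017.

[13] A. Taveira Blomenhofer and A. Casarotti, "Nondefectivity of invariant secant varieties," arXiv preprint, 2023.

[14] M. Boij and A. Conca, "On Fröberg-Macaulay conjectures for algebras," *Rend. Istit. Mat. Univ. Trieste*, vol. 50, 2018.

[15] J. Dastidar, T. Weicht, and A. S. Wein, "Improving the threshold for finding rank-1 matrices in a subspace," arXiv:2504.17947, 2025.

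[16] L. Chiantini and C. Ciliberto, "Weakly defective varieties," *Trans. Amer. Math. Soc.*, vol. 354, no. 1, pp. 151–178, 2002.
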